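# The cube-root error of leave-one-out cross-validation in quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross-validation estimates the risk of a predictor by an average of $n$ held-out losses. For smooth, strongly convex learners its error is $O(n^{-1/2})$, even when the dimension $d$ is proportional to $n$. It was recently conjectured that for least absolute deviations and quantile regression on Gaussian data the error in this regime is instead of order $n^{-1/3}$. We prove this. The mean squared error is of order $1/n+d^{4/3}/n^2$, and we find the exact leading constants. The cause is an unusually large response to single examples: deleting one moves the estimator by $d^{2/3}/n$, against $\sqrt d/n$ for least squares. The proof starts from an exact finite-sample law for the solution of the underlying linear program. In this law the interpolated points are reweighted by their squared volume, and the residuals and dual variables come from thresholding an almost i.i.d. Gaussian vector. We also show that the jackknife overestimates the variance of the coefficients by a factor of order $d^{1/3}$.

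## 1 Introduction

We are given $n$ independent examples $(x_i,y_i)$, where $x_i\sim\mathcal N(0,I_d)$ and $y_i$ is $x_i^\top\theta^\circ$ plus independent standard Gaussian noise. The estimator minimizes a *two-slope* loss:
$$\hat\theta=\arg\min_\theta\sum_{i=1}^n\rho(y_i-x_i^\top\theta),\qquad \rho(r)=\max_{\eta\in\mathcal I}\eta r,\qquad \mathcal I=[\alpha_-,\alpha_+],$$
with $-1\le\alpha_-<0<\alpha_+\le1$. The choice $\mathcal I=[-1,1]$ gives least absolute deviations (LAD), and intervals of length one give the pinball losses of quantile regression. By equivariance we take $\theta^\circ=0$. Other covariance matrices and noise levels reduce to this setting by a linear change of variables.

Predictions are evaluated with a loss $\ell$, such as the square loss or $\rho$ itself. We assume that $\ell$ is the integral of a function $\ell'$ with finitely many discontinuities and $|\ell'(r)|=O(1+|r|)$. The risk and its leave-one-out estimate are
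$$R(\theta)=\mathbb E\,\ell(y-x^\top\theta),\qquad \mathrm{CV}=\frac1n\sum_{i=1}^n\ell(y_i-x_i^\top\hat\theta_{-i}),$$
where $\hat\theta_{-i}$ is fitted without example $i$.

How far is $\mathrm{CV}$ from $R(\hat\theta)$? The usual error bar treats the $n$ held-out losses as independent, and so has width of order $n^{-1/2}$. A recent study of cross-validation in the proportional regime (arXiv:2612.41595, Conjecture 34) predicts that for two-slope losses the true order is $n^{-1/3}$. The usual error bar would then be too narrow by a factor of order $n^{1/6}$.

A heuristic count, which the proofs do not use, explains the exponent. The fitted hyperplane passes through exactly $d$ examples. Suppose that a new example makes it release $k$ of them and pick up $k$ others. It has to move a distance of about $k/n$ to reach those others, and it moves within a subspace of dimension about $k$. The prediction at the new point therefore changes by about $\sqrt k\cdot k/n$. Equating this to the average leverage $d/n$ gives $k\approx d^{2/3}$, so the estimator moves by $d^{2/3}/n$.

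### 1.1 Our contributions

Throughout, $\kappa<1$ is fixed, $n\to\infty$, and $n^{1-\kappa}\le d\le\kappa n$. Let $\zeta,\zeta'$ be independent standard normal variables, let $\varphi$ be the standard Gaussian density in any dimension, and let $\mathrm{clip}$ be the projection onto $\mathcal I$. Define $b>0$ by $\Pr(\zeta\in b\mathcal I)=d/n$, and put $T=\mathrm{clip}(\zeta/b)$ and $T'=\mathrm{clip}(\zeta'/b)$. Our results involve the constants
$$s^2=\Big(1-\frac{nb^2\,\mathbb ET^2}{d}\Big)^{-1},\qquad K=\frac{nb}{3}\sqrt{\frac2\pi}\,\big(\varphi(b\alpha_-)+\varphi(b\alpha_+)\big),\qquad \delta=\frac{sb}{K^{1/3}}.$$
Their orders are $b\asymp d/n$, $s\asymp1$, $K\asymp d$ and $\delta\asymp d^{2/3}/n$.

**Contribution 1: *The error of leave-one-out cross-validation.*** Theorem 4.4 shows that
$$\mathbb E\big(\mathrm{CV}-R(\hat\theta)\big)^2=\frac{\mathrm{Var}\,\ell(s\zeta)}{n}+\Lambda\delta^2+o\Big(\frac1n+\delta^2\Big),\qquad \Lambda=\frac23\,\mathbb E\,\frac{\ell'(s\zeta)\,\ell'(s\zeta')\,TT'}{(T^2+T'^2)^{1/3}}. \tag{1.1}$$
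The first term is the one that the usual error bar accounts for. If $r\ell'(r)>0$ for $r\ne0$, then $\Lambda\asymp1$. For $d\asymp n$ the root mean squared error is then of order $n^{-1/3}$, as conjectured.

**Contribution 2: *A power law for small perturbations.*** Suppose that a linear term $t\,\xi^\top\theta$, with $\xi$ standard Gaussian, is subtracted from the objective. The least squares estimator would move in proportion to $t$. We show that $\hat\theta$ moves by $\delta|t|^{2/3}$ (Theorem 3.1). A new example acts like such a term with $t=T$, which determines the stability of the estimator (Theorem 4.2).

**Contribution 3: *The exact distribution of the solution.*** These effects depend on the roughly $d^{2/3}$ examples that are about to enter or leave the fitted hyperplane. Limit theorems for empirical distributions do not resolve so small a fraction of the sample. We derive instead the exact joint law of the residuals, the dual variables and the design (Theorem 2.2).

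### 1.2 Applications of our results

**Error bars.** When $\Lambda\asymp1$, the first term of (1.1) gives the correct mean squared error if and only if $d=o(n^{3/4})$. For LAD with $\ell(r)=r^2$ and $d=o(n)$, we have $\delta^2\sim\frac\pi2(\frac{9\pi}2)^{1/3}d^{4/3}/n^2$. The ratio of the true to the nominal mean squared error is then asymptotic to
$$1+\Big(\frac{16\pi}{3}\Big)^{1/3}\frac{d^{4/3}}{n}.$$
The constant is $2.559\ldots$, in agreement with the value $2.56$ predicted for this case in arXiv:2612.41595.

**The jackknife.** The jackknife estimate of the total variance of $\hat\theta$ has expectation $\frac{(n-1)^2}{2n}\mathbb E\|\hat\theta_{-1}-\hat\theta_{-2}\|^2$. By Lemma 2.3, the true total variance is asymptotic to $s^2-1\asymp d/n$. Theorem 4.2 then shows that the jackknife is too large by a factor of order $d^{1/3}$. For LAD with $d=o(n)$ the factor is asymptotic to $(9\pi d/4)^{1/3}$. For least squares it stays bounded (El Karoui and Purdom, 2018).

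### 1.3 Related work

The closest work is arXiv:2612.41595. It proves results for a fixed number of folds, and shows that for LAD the usual error bar deteriorates as that number grows. It also identifies the response to a single example as the quantity needed for leave-one-out. The predicted exponent and numerical constant are due to that paper, which leaves the leave-one-out case open.

The analysis of leave-one-out estimates through stability goes back to Rogers and Wagner (1978) and Devroye and Wagner (1979), and identity (4.2) below is of their type. Austern and Zhou (2020) and Bayle et al. (2020) prove central limit theorems under stability conditions. In the proportional regime, Rahnama Rad, Zhou and Maleki (2020) bound the mean squared error by $O(1/n)$ for smooth, strongly convex objectives, and Zou et al. (2024) treat non-differentiable penalties. For quantile regression, Gibbs, Cherian and Candès (2025) prove that leave-one-out coverage is consistent. The constants $b$ and $s$ are the known ones from high-dimensional M-estimation (El Karoui et al., 2013; Thrampoulidis, Abbasi and Hassibi, 2018).

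Koenker and Bassett (1978) wrote the density of a regression quantile as a sum over interpolated subsets weighted by determinants. Reweighting a sample by a squared determinant is the volume-rescaled sampling of Dereziński, Warmuth and Hsu (2022), and we use a Gaussian case of their expectation formula for determinants. Applying Gordon's inequality conditionally on the solution of a first problem is an idea of Celentano and Montanari (2021).

### Outline

Section 2 derives the exact law of the solution. Section 3 proves the power law. Section 4 applies it to stability and cross-validation, and Section 5 lists open questions.

## 2 Exact distribution of the solution

**Notation.** An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$. The symbol $\tilde O$ hides powers of $\log n$. Estimates on random quantities are meant w.o.p. In particular, $Y=o(a)$ means that $|Y|\le\varepsilon a$ w.o.p. for each fixed $\varepsilon>0$. Constants may depend on $\kappa$, $\mathcal I$ and $\ell$.

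Put $F_0=n\,\mathbb E\rho(\zeta-bT)$ and $Q_0=n\,\mathbb ET^2$. Both are of order $n$. We have $\rho(\zeta-bT)=T(\zeta-bT)$, and Stein's identity gives $b\,\mathbb E[\zeta T]=d/n$. Hence $bF_0+b^2Q_0=d$, so
$$d/s^2=bF_0,\qquad s^2-1=bQ_0/F_0\asymp b. \tag{2.1}$$
Since $\delta\asymp bd^{-1/3}$, we have $\tilde O(b/\sqrt d+\delta^2)=o(\delta)$ and $\tilde O(\delta)=o(b)$.

We work with a slightly more general objective. Let $m\in\{n-2,n-1,n\}$, and let $\xi,\xi'$ be standard Gaussian vectors independent of each other and of the data. For $\mathbf t=(t_1,t_2)$ in a fixed bounded set, define
$$J_{\mathbf t}(\vartheta)=\sum_{i=1}^m\rho(y_i-x_i^\top\vartheta)-(t_1\xi+t_2\xi')^\top\vartheta .$$
All probability bounds will be uniform in $\mathbf t$.

We treat $\xi,\xi'$ as two *extra rows* of the design $X$, with independent standard normal responses, so there are $N=m+2$ rows. Set $\mathcal I_i=\mathcal I$ for the $m$ *data rows*, $\mathcal I_{m+j}=\{t_j\}$, and $\rho_i(r)=\max_{\eta\in\mathcal I_i}\eta r$. Then $J_{\mathbf t}$ equals $\sum_{i\le N}\rho_i(y_i-x_i^\top\vartheta)$ up to a constant.

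If $J_{\mathbf t}$ has a minimizer, it has one, $\theta=\theta_{\mathbf t}$, that interpolates a set $B$ of $d$ data rows. Almost surely no other residual vanishes. Optimality means that $X^\top\eta=0$ for a dual vector $\eta\in\prod_i\mathcal I_i$ whose entries outside $B$ are the slopes of the losses at the residuals. For each of the finitely many choices of $B$ and $\eta_{B^c}$, the solution $\eta_B$ of this equation has a density. So almost surely $\eta_B$ is interior to $\mathcal I^B$, and the minimizer is unique.

Let $\sigma=\sqrt{1+\|\theta\|^2}$ and $M=(I+\theta\theta^\top)^{-1/2}$. We use the orthogonal change of coordinates
$$x_i=Mw_i-a_i\theta/\sigma,\qquad y_i=(\theta^\top w_i+a_i)/\sigma, \tag{2.2}$$
in which $y_i-x_i^\top\theta=\sigma a_i$. Let $W$ have rows $w_i^\top$, and put
$$F=\eta^\top a=\sum_i\rho_i(a_i),\qquad Q=\|\eta\|^2,\qquad P=I-\eta\eta^\top/Q.$$
The condition $X^\top\eta=0$ becomes $W^\top\eta=F\theta$. Let $\mathcal G$ be the event that the minimizer exists and $F>0$.

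**Lemma 2.1.** *Let $G$ be a $d\times d$ standard Gaussian matrix, $u,v\in\mathbb R^d$, and $D=\det(G+zuv^\top)^2$. For complex $z$,*
$$\mathbb ED=d!+z^2(d-1)!\,\|u\|^2\|v\|^2 .$$
*For real $z$, also $\mathbb ED^2\le4(d+2)^2(\mathbb ED)^2$.*

**Proof.** Write $\det(G+zuv^\top)=\det G+z\,v^\top\mathrm{adj}(G)u$. The product of the two terms has odd degree, so it has mean zero. By rotation invariance, $v^\top\mathrm{adj}(G)u$ is distributed as $\|u\|\|v\|$ times a Gaussian determinant of size $d-1$.

A squared Gaussian determinant of size $k$ is a product of independent $\chi^2_1,\dots,\chi^2_k$ variables. Its mean is $k!$ and its second moment is $(k!)^2(k+1)(k+2)/2$. This gives the formula for $\mathbb ED$. It also shows that the $L^4$ norm of each term is at most $\sqrt{d+2}$ times its $L^2$ norm, and Minkowski's inequality gives the second claim. ∎

**Theorem 2.2.** *The following hold on $\mathcal G$.*

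*(a) Given $(B,\eta,a)$, the matrix $W$ has density proportional to*
$$\big(F^2+\|W^\top\eta\|^2\big)^{-(d+1)/2}\det(W_B)^2\,\varphi(W).$$

*(b) There is a random variable $\beta>0$, independent of $W$ given $(B,\eta,a)$, such that with $e=a+\beta\eta$ the pair $(e,\beta)$ has density*
$$\varphi(e)\sum_{i\notin B}\rho_i(e_i)\cdot\mathbf 1\{|B|=d,\ F>0\}. \tag{2.3}$$
*Here $\eta_i$ is recovered as the projection of $e_i/\beta$ onto $\mathcal I_i$, and $B=\{i\le m:e_i\in\beta\mathcal I\}$.*

For $\mathbf t=0$ the event $\mathcal G$ is almost sure, and (2.3) has a simple reading. Let $p(\beta)=\Pr(\zeta\in\beta\mathcal I)$, so that $p'(\beta)=\mathbb E[\rho(\zeta);\zeta\notin\beta\mathcal I]$. Then $p(\beta)$ has the $\mathrm{Beta}(d+1,m-d)$ distribution. Given $\beta$ and $B$, the data coordinates of $e$ are independent Gaussians conditioned to lie inside or outside $\beta\mathcal I$, except that one randomly chosen outside coordinate is reweighted by $\rho$.

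**Proof.** Fix $B$. First replace $y_B$ by $\theta=X_B^{-1}y_B$, which contributes the Jacobian $|\det X_B|=|\det W_B|/\sigma$. Next, for fixed $\theta$, apply (2.2). This is orthogonal on the rows outside $B$, and the substitution $X_B=W_BM$ contributes $\sigma^{-d}$. The Gaussian measure becomes
$$(2\pi)^{-d/2}\sigma^{-(d+1)}|\det W_B|\,\varphi(W)\varphi(a_{B^c})\;d\theta\,dW\,da_{B^c}.$$
The vector $a$ determines $\eta_{B^c}$ and $F$. The point $\theta$ is optimal exactly when $\theta=W^\top\eta/F$ for some $\eta_B\in\mathcal I^B$. Replacing $\theta$ by $\eta_B$ contributes $|\det W_B|F^{-d}$. Thus $(B,\eta_B,a_{B^c},W)$ has density
$$(2\pi)^{-d/2}\varphi(a_{B^c})\cdot\frac{F\det(W_B)^2}{(F^2+\|W^\top\eta\|^2)^{(d+1)/2}}\,\varphi(W), \tag{2.4}$$
which proves (a).

To integrate out $W$, we use the Fourier representation of the multivariate Cauchy density. With $\omega$ uniform on the unit sphere of $\mathbb R^d$,
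$$\frac{F}{(F^2+\|v\|^2)^{(d+1)/2}}=\frac1{(d-1)!}\int_0^\infty\beta^{d-1}\exp(-\beta F)\;\mathbb E_\omega\exp(\mathrm i\beta\omega^\top v)\,d\beta .$$
For standard Gaussian $W$, a complex shift and Lemma 2.1 give
$$\mathbb E\big[\det(W_B)^2\exp(\mathrm i\beta\eta^\top W\omega)\big]=\exp(-\beta^2Q/2)\,\big(d!-(d-1)!\,\beta^2\|\eta_B\|^2\big).$$
So the fraction in (2.4), integrated against $\varphi(W)$, equals
$$\int_0^\infty\beta^{d-1}\big(d-\beta^2\|\eta_B\|^2\big)\exp\big(-\beta F-\tfrac{\beta^2Q}2\big)\,d\beta=\int_0^\infty\beta^{d}\big(F+\beta\|\eta_{B^c}\|^2\big)\exp\big(-\beta F-\tfrac{\beta^2Q}2\big)\,d\beta .$$
The two sides agree because their integrands differ by the derivative of $\beta^d\exp(-\beta F-\beta^2Q/2)$.

The last integrand is positive. Draw $\beta$ with density proportional to it, and set $e=a+\beta\eta$. Then
$$\|e\|^2=\|a\|^2+2\beta F+\beta^2Q,\qquad de=\beta^d\,d\eta_B\,da_{B^c},\qquad F+\beta\|\eta_{B^c}\|^2=\sum_{i\notin B}\rho_i(e_i).$$
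These identities give (2.3). ∎

### 2.1 Basic properties

The next lemma lets us treat $e$ and $PW$ as Gaussian when proving statements that hold w.o.p.

**Lemma 2.3.**

*(a) W.o.p., $\mathcal G$ holds and $|\beta/b-1|\le(\log n)/\sqrt d$. Consider an event determined by $e$, $\beta$ and independent auxiliary variables. If it holds w.o.p. for standard Gaussian $e$, uniformly over fixed $\beta$ in this range, then it holds w.o.p.*

*(b) Given $(e,\beta,\theta)$, an event determined by $W$ has probability at most $2(d+2)\sqrt{p_0}$. Here $p_0$ is its probability when $W=F\eta\theta^\top/Q+PG$ with $G$ standard Gaussian.*

*(c) We have $F\asymp Q\asymp n$ and $\sigma^2=s^2+\tilde O(b/\sqrt d)$.*

**Proof.** (a) The least singular value of a $k\times l$ standard Gaussian matrix is at least $\sqrt k-\sqrt l-u$, except with probability $\exp(-u^2/2)$ (Davidson and Szarek, 2001). By a union bound, there is $\varepsilon>0$ such that w.o.p. deleting any $\lceil\varepsilon n\rceil$ of the data rows of $(X,y)$ leaves data rows with least singular value $\Omega(\sqrt n)$.

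Given a unit vector $\omega\in\mathbb R^{d+1}$, delete the rows with the largest values of $|(x_i^\top,y_i)\omega|$. Some remaining value is $\Omega(1)$, so all deleted values are too. The extra rows have norm $O(\sqrt n)$. Therefore $\sum_i\rho_i((x_i^\top,y_i)\omega)=\Omega(n)$ uniformly in $\omega$. This makes $J_{\mathbf t}$ coercive and $F$ positive.

By (2.3) and Cauchy–Schwarz, any event $\mathcal E$ of the stated kind satisfies
$$\Pr(\mathcal G\cap\mathcal E)\le O(n)\int_0^\infty{\Pr}_\beta\big(|B|=d,\ \mathcal E\big)^{1/2}\,d\beta,$$
where $\Pr_\beta$ refers to standard Gaussian $e$ and fixed $\beta$. Under $\Pr_\beta$ the count $|B|$ is binomial with mean $m\,p(\beta)$. Outside the stated range of $\beta$, Chernoff's bound gives $\Pr_\beta(|B|=d)\le\exp(-\Omega(\log^2n))$. For $\beta>n$ this probability is also at most $2n\exp(-\Omega(\beta^2))$. The remaining claims of (a) follow.

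(b) Under the Gaussian measure, $W^\top\eta$ and $PW$ are independent. By Theorem 2.2(a), the conditional law of $W$ is therefore that of $F\eta\theta^\top/Q+PG$, reweighted by $\det(W_B)^2$. Before reweighting, $W_B$ is distributed as $\Sigma^{1/2}(G'+v\theta^\top)$. Here $G'$ is standard Gaussian, $\Sigma=I-\eta_B\eta_B^\top/Q$ is positive definite, and $v=F\Sigma^{-1/2}\eta_B/Q$. Now apply Lemma 2.1 and Cauchy–Schwarz.

(c) For Gaussian $e$, both $F$ and $Q$ are sums of independent sub-Gaussian terms whose means are Lipschitz in $\log\beta$. By (a), they equal $F_0$ and $Q_0$ up to factors $1+\tilde O(d^{-1/2})$.

Given $(B,\eta,a)$, the proof of (b) and Lemma 2.1 show that $\theta$ has density proportional to
$$\sigma^{-(d+1)}\exp\big(-F^2\|\theta\|^2/(2Q)\big)\,\big(d+\|v\|^2\|\theta\|^2\big).$$
Put $u=\|\theta\|^2$. The law of $\log u$ is a mixture of two laws, with log-densities
$$\Big(\frac d2+j\Big)\log u-\frac{d+1}2\log(1+u)-\frac{uF^2}{2Q}+\text{const},\qquad j\in\{0,1\}.$$
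Each is concave in $\log u$, with derivative $\frac d{2(1+u)}-\frac{uF^2}{2Q}+O(1)$. By (2.1), this derivative is $\tilde O(\sqrt d)$ at $u=s^2-1$. Within distance one of $\log(s^2-1)$ the second derivative is $-\Omega(d)$. Hence $u=(s^2-1)(1+\tilde O(d^{-1/2}))$. ∎

## 3 Power law for small perturbations

**Theorem 3.1.** *Let $\tau=\|\mathbf t-\mathbf t'\|$. Then:*

*(i) $\|\theta_{\mathbf t'}-\theta_{\mathbf t}\|=\delta\,(\tau^{2/3}+o(1))$.*

*(ii) $J_{\mathbf t'}(\theta_{\mathbf t})-\min J_{\mathbf t'}=sb\,(\tau^2/2+o(1))$.*

*(iii) For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, w.o.p., every $\vartheta$ with $\|\vartheta-\theta_{\mathbf t}\|\ge\varepsilon\delta$ satisfies*
$$J_{\mathbf t}(\vartheta)-\min J_{\mathbf t}\ge\varepsilon'\,\frac b\delta\,\|\vartheta-\theta_{\mathbf t}\| .$$

We condition on the solution for $\mathbf t$ and view the problem for $\mathbf t'$ as a Gaussian min-max problem. Keep the notation of Section 2 for $\mathbf t$, and let $\mathcal I_i'$ be the intervals for $\mathbf t'$. Write $\vartheta=\theta+\sigma M^{-1}u$. The residual vector at $\vartheta$ is $\sigma(a-Au)$, where
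$$A=XM^{-1}=W-a\theta^\top=PW-Pa\theta^\top .$$
Let $\mathcal C=\prod_i\mathcal I_i'-\eta$ be the set of feasible changes of the dual vector, and let $\pi(c)=-\sum_{i\le m}c_ia_i$. The last two coordinates of every $c\in\mathcal C$ equal $\mathbf t'-\mathbf t$. Since $A^\top\eta=0$,
$$J_{\mathbf t'}(\theta)-J_{\mathbf t'}(\vartheta)=\sigma\,\Gamma(Au),\qquad\text{where}\quad\Gamma(v)=\min_{c\in\mathcal C}\big[c^\top v+\pi(c)\big]. \tag{3.1}$$
The function $\Gamma$ is concave. We estimate it with Gordon's comparison inequality.

**Lemma 3.2** (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015). *Let $U\subset\mathbb R^d$ and $V\subset\mathbb R^N$ be compact, and let $\psi$ be continuous on $U\times V$. Let $G,g,h$ be independent and standard Gaussian. Put*
$$Y=v^\top Gu+\psi(u,v),\qquad Y'=\|v\|\,g^\top u+\|u\|\,h^\top v+\psi(u,v).$$
*Then, for all real $z$,*
$$\Pr(\min_v\max_uY<z)\le2\Pr(\min_v\max_uY'\le z),\qquad \Pr(\max_u\min_vY>z)\le2\Pr(\max_u\min_vY'\ge z).$$

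We apply this with $v=Pc$. That is allowed because minimizing $\pi$ over the fibers of $P$ gives a continuous function on the polytope $P\mathcal C$. By Lemma 2.3(b), it is then enough to prove bounds w.o.p. for
$$Y'(u,c)=\|Pc\|\,g^\top u+\|u\|\,h^\top Pc-(c^\top Pa)(\theta^\top u)+\pi(c). \tag{3.2}$$
By Lemma 2.3(a), we may treat $e$ as standard Gaussian in doing so.

Both bounds use one family of test vectors. Let $E$ be the set of data rows outside $B$. For deterministic $\gamma,\lambda\asymp d^{-1/3}$, define
$$c_i=\begin{cases}\mathrm{clip}(e_i/\beta-\gamma h_i)-\eta_i,&i\in B,\\[2pt] \frac\gamma\lambda\big(\mathrm{clip}(e_i/\beta-\lambda h_i)-\eta_i\big),&i\in E,\end{cases} \tag{3.3}$$
and let the last two coordinates be $\mathbf t'-\mathbf t$.

**Lemma 3.3.** *W.o.p. the vector (3.3) lies in $\mathcal C$, and*
$$\sum_B(c_i+\gamma h_i)^2=K\gamma^3+o(1),\qquad\sum_Bc_i(c_i+\gamma h_i)=-\tfrac12K\gamma^3+o(1),$$
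$$\sum_Ec_i^2=K\gamma^2\lambda+o(1),\qquad\sum_Ec_i(c_i+\gamma h_i)=-\tfrac12K\gamma^2\lambda+o(1).$$
*Moreover, $\pi(c)=\frac12bK\gamma\lambda^2+o(b)$, $c^\top a=\tilde O(1)$ and $c^\top\eta=\tilde O(d^{1/3})$.*

**Proof.** W.o.p. all $|h_i|\le\log n$. Then each data coordinate of $c$ is $\tilde O(d^{-1/3})$, and $c\in\mathcal C$.

Let $\nu_i$ be the distance from $e_i/\beta$ to the nearest endpoint of $\mathcal I$. Let $\tilde h_i=\pm h_i$ be the component of $-h_i$ directed toward that endpoint.

- For $i\in B$ we have $|c_i+\gamma h_i|=(\gamma\tilde h_i-\nu_i)_+$. When this is positive, $c_i$ has absolute value $\nu_i$ and the sign opposite to $c_i+\gamma h_i$.
- For $i\in E$ we have $|a_i|=\beta\nu_i$ and $|c_i|=\frac\gamma\lambda(\lambda\tilde h_i-\nu_i)_+$. When this is positive, $c_i+\gamma h_i$ has absolute value $\frac\gamma\lambda\nu_i$ and the sign opposite to $c_i$.

On either of the events $i\in B$ and $i\in E$, the density of $\nu_i$ near zero is $(1+o(1))\,b\,(\varphi(b\alpha_-)+\varphi(b\alpha_+))$. The variable $\tilde h_i$ is standard normal and independent of $e_i$. Use
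$$\int_0^z(z-\nu)^2d\nu=\frac{z^3}3,\qquad\int_0^z\nu(z-\nu)\,d\nu=\frac{z^3}6,\qquad\mathbb E\zeta_+^3=\sqrt{2/\pi}.$$
Over either $B$ or $E$, the sums $\sum(\lambda\tilde h_i-\nu_i)_+^2$ and $\sum\nu_i(\lambda\tilde h_i-\nu_i)_+$ therefore have means $K\lambda^3+o(1)$ and $\frac12K\lambda^3+o(1)$. The same holds with $\gamma$ in place of $\lambda$. Written with indicators of $B$ or $E$, their terms are independent, nonnegative and $\tilde O(d^{-2/3})$. So Bernstein's inequality gives deviations $o(1)$. This proves the four displayed estimates and the one for $\pi(c)$.

The extra rows contribute $\tilde O(1)$ to $c^\top a$, and the data rows contribute $-\pi(c)$. Finally, only $\tilde O(d^{2/3})$ of the positive parts above are nonzero. Hence $c^\top\eta=-\gamma h_B^\top\eta_B+\tilde O(d^{1/3})=\tilde O(d^{1/3})$. ∎

**Proof of Theorem 3.1.** Assume first that $\tau$ is bounded away from zero. Set $\gamma_0=(\tau^2/K)^{1/3}$, so that $sb\gamma_0=\delta\tau^{2/3}$. We measure $u$ by its normalized length $r=\|u\|/(b\gamma_0)$. Fix $\varepsilon\in(0,1)$.

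**Part 1: Upper bound.** Take (3.3) with $\gamma=\gamma_0$ and $\lambda=L\gamma_0$, for a constant $L>0$. A small correction removes the third term of (3.2).

Let $\eta^{\rm in}$ agree with $\eta$ on $\{i\in B:\eta_i\in\frac12\mathcal I\}$ and vanish elsewhere. Then $\|\eta^{\rm in}\|^2\asymp d$, and on its support $a_i=0$ and $c_i=-\gamma h_i$. Choose $\mu$ so that $\tilde c=c+\mu\eta^{\rm in}$ satisfies $\tilde c^\top Pa=0$, that is, $\tilde c^\top\eta=(Q/F)\,c^\top a$. Lemma 3.3 gives $\mu=\tilde O(d^{-2/3})$. Also $h^\top\eta^{\rm in}=\tilde O(\sqrt d)$ and $h^\top\eta=\tilde O(\sqrt n)$. It follows that
$$\tilde c\in\mathcal C,\qquad\pi(\tilde c)=\pi(c),\qquad\|P\tilde c\|^2\le\|c\|^2+o(1),\qquad h^\top P\tilde c=h^\top c+o(1).$$
Since $\gamma^2(\|g\|^2-\|h_B\|^2)=\tilde O(d^{-1/6})$, Lemma 3.3 yields
$$\begin{aligned}2\gamma\big(\|g\|\|P\tilde c\|+h^\top P\tilde c\big)&\le\gamma^2\|g\|^2+\|c\|^2+2\gamma h^\top c+o(1)\\&=\sum_B(c_i+\gamma h_i)^2+\sum_E(c_i^2+2\gamma c_ih_i)+\tau^2+o(1)\\&=K\gamma^3-2K\gamma^2\lambda+\tau^2+o(1)\\&=2\tau^2(1-L)+o(1).\end{aligned}$$
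So, uniformly over $r\le2$,
$$Y'(u,\tilde c)\le b\tau^2\big(r(1-L)+L^2/2\big)+o(b).$$
Apply Lemma 3.2 with $L=1$ on $\{r\le2\}$, with $L=1-\varepsilon$ on $\{r\le1-\varepsilon\}$, and with $L=1+\varepsilon$ on $\{r=1+\varepsilon\}$. We obtain
$$\max_{r\le2}\Gamma(Au)\le\tfrac12b\tau^2+o(b),\qquad\max_{r\le1-\varepsilon\ \text{or}\ r=1+\varepsilon}\Gamma(Au)\le\tfrac12b\tau^2(1-\varepsilon^2)+o(b). \tag{3.4}$$

**Part 2: Lower bound.** Now take $\gamma=\lambda=L\gamma_0$ with $L>1$, and let $U=\{u\perp\theta:\|u\|\le\beta\gamma\}$. By the minimax theorem, the maximum over $U$ and the minimum over $\mathcal C$ in (3.1) can be exchanged.

Let $g'$ be the projection of $g$ onto $\theta^\perp$. Suppose that $v\perp\eta$ and $\|v-h\|\le\|g'\|$. Then every $c'\in\mathcal C$ satisfies
$$\max_{u\in U}Y'(u,c')\ge\beta\gamma\big(\|g'\|\|Pc'\|+h^\top Pc'\big)+\pi(c')\ge\beta\gamma\,v^\top c'+\pi(c')\ge\Gamma(\beta\gamma v).$$
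We construct such a $v$. Let $\eta^{\rm out}$ agree with $\eta$ on $\{i\in E:|a_i|\ge1\}$ and vanish elsewhere. Then $\|\eta^{\rm out}\|^2\asymp n$, and $c$ vanishes on its support. Put
$$v=h+c/\gamma+\mu\eta^{\rm out},$$
with $\mu$ chosen so that $v\perp\eta$. Then $\mu=\tilde O(n^{-1/2}+d^{2/3}/n)$, so $\gamma^2\|v-h\|^2=\|c\|^2+o(1)$.

Use the identity $c_i^2=\gamma^2h_i^2+2c_i(c_i+\gamma h_i)-(c_i+\gamma h_i)^2$ on $B$. Lemma 3.3 gives
$$\|c\|^2=\gamma^2\|h_B\|^2-2K\gamma^3+K\gamma^3+\tau^2+o(1)=\gamma^2\|g'\|^2-\tau^2(L^3-1)+o(1).$$
Thus $\|v-h\|\le\|g'\|$ w.o.p.

The minimum defining $\Gamma(\beta\gamma v)$ separates over coordinates.

- For $i\in B$, the coefficient $\beta\gamma v_i=\beta(c_i+\gamma h_i)$ is nonzero only if clipping occurred. In that case the minimum is attained at $c_i$. These rows contribute $-\frac12\beta K\gamma^3+o(b)$.
- For $i\in E$, the number $a_i-\beta\gamma v_i$ is zero or has the sign of $a_i$. These rows contribute zero.
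- The extra rows contribute $\beta\tau^2+o(b)$.

By Lemma 3.2,
$$\max_{u\in U}\Gamma(Au)\ge b\tau^2(1-L^3/2)-o(b). \tag{3.5}$$

**Part 3: Locating the minimizer.** Choose $L\in(1,1+\varepsilon/2)$ with $1-L^3/2\ge\frac12-\frac{\varepsilon^2}8$. Then (3.5) provides a point with $r<1+\varepsilon$ whose value exceeds the second bound in (3.4). By concavity, that bound extends to all $r\ge1+\varepsilon$. Therefore, w.o.p.,
$$\Gamma(Au)\ge\max_{u'}\Gamma(Au')-\tfrac14b\tau^2\varepsilon^2\quad\Longrightarrow\quad|r-1|<\varepsilon. \tag{3.6}$$
Since $\varepsilon$ is arbitrary, the maximum equals $\frac12b\tau^2+o(b)$. This proves (ii).

For (i), let $\Delta=\theta_{\mathbf t'}-\theta$ correspond to $u$. Then
$$\|\Delta\|^2=\sigma^2\big(\|u\|^2+(\theta^\top u)^2\big),\qquad\theta^\top\Delta=\sigma^2\,\theta^\top u .$$
By (3.6), $\|\Delta\|=O(\delta)$. Lemma 2.3(c), applied to both minimizers, gives
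$$2\theta^\top\Delta=\|\theta_{\mathbf t'}\|^2-\|\theta\|^2-\|\Delta\|^2=\tilde O(b/\sqrt d+\delta^2)=o(\delta). \tag{3.7}$$
Hence $\|\Delta\|=\sigma\|u\|+o(\delta)=\delta(\tau^{2/3}+o(1))$.

For (iii), start from a parameter $\mathbf t''$ at a small fixed distance $\tau_0$ from $\mathbf t$, and perturb it to $\mathbf t$. By (3.6) with $\varepsilon=1/2$, every $\vartheta$ with $J_{\mathbf t}(\vartheta)\le\min J_{\mathbf t}+b\tau_0^2/16$ lies within $O(\delta\tau_0^{2/3})$ of $\theta_{\mathbf t''}$. The same is true of $\theta_{\mathbf t}$. For small enough $\tau_0$, the objective therefore exceeds its minimum by $b\tau_0^2/16$ on the sphere of the prescribed radius $\varepsilon\delta$ about $\theta_{\mathbf t}$. Convexity gives linear growth beyond that sphere.

It remains to treat $\tau\le\tau_0$ for an arbitrarily small $\tau_0$. Claim (i) follows from the triangle inequality through a third parameter whose distances from $\mathbf t$ and $\mathbf t'$ lie in $[\tau_0,3\tau_0]$. The left side of (ii) is nonnegative, convex in $\mathbf t'$, and zero at $\mathbf t$. It is therefore monotone along rays from $\mathbf t$, and (ii) follows as well. ∎

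## 4 Error of leave-one-out cross-validation

Let $S$ be a sample of size $m\in\{n-2,n-1\}$, with objective $J=J_0$ and minimizer $\theta$. For $w\in\mathbb R^d$, define
$$V(w)=\max_{\|\vartheta\|\le n}\big[w^\top(\vartheta-\theta)-J(\vartheta)+J(\theta)\big],\qquad\Phi(w)=\nabla V(w).$$
The function $V$ is convex and Lipschitz, and $\theta+\Phi(w)$ is the maximizer for almost every $w$. We set $\Phi(0)=0$. For $w=t_1\xi+t_2\xi'$ the constraint is inactive w.o.p., so $\Phi(w)=\theta_{\mathbf t}-\theta$.

Estimates that hold w.o.p. carry over to moments, because each fixed moment of $\|\theta\|$ is polynomially bounded. Indeed, $J(\theta)\le J(0)$ gives $\|\theta\|^2=O(\|y\|_1^2)\,\mathrm{tr}\,(X^\top X)^{-1}$ for the data rows. Each diagonal entry of this inverse is the reciprocal of a $\chi^2_{m-d+1}$ variable.

For a fresh example $z=(x,y)$, let $(\xi,\zeta)$ be its coordinates in (2.2). They are standard Gaussian and independent of $S$, and
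$$y-x^\top\theta=\sigma\zeta,\qquad x-\xi=-\Big(\frac\zeta\sigma+\frac{\theta^\top\xi}{\sigma(\sigma+1)}\Big)\theta=\tilde O(1)\cdot\theta. \tag{4.1}$$
As before, $T=\mathrm{clip}(\zeta/b)$. Write $\theta+\Delta_z$ for the estimator fitted to $S$ and $z$.

### 4.1 Response to one example

**Lemma 4.1.** *We have $\|\Delta_z-\Phi(T\xi)\|=o(\delta)$.*

**Proof.** Condition on $\zeta$, and write $\Phi=\Phi(T\xi)$. The convex function $t\mapsto V(t\xi)$ has subgradient $\xi^\top\Phi$ at $T$. By Theorem 3.1(ii), it equals $sb(t^2/2+o(1))$ at $t=T$ and at $t=T\pm\varepsilon$, for each fixed $\varepsilon$. Hence $\xi^\top\Phi=sbT+o(b)$. Since $\|\Phi\|=O(\delta)$, (4.1) gives $x^\top\Phi=\sigma bT+o(b)$.

We have $\rho(r)\ge Tr$ for all $r$, with equality at $r=\sigma(\zeta-bT)$. Together with the optimality of $\Delta_z$, this gives
$$\begin{aligned}J(\theta+\Delta_z)+T(\sigma\zeta-x^\top\Delta_z)&\le J(\theta+\Phi)+\rho(\sigma\zeta-x^\top\Phi)\\&\le J(\theta+\Phi)+T(\sigma\zeta-x^\top\Phi)+o(b).\end{aligned}$$
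Replacing $x$ by $\xi$, we obtain
$$J_{(T,0)}(\theta+\Delta_z)-\min J_{(T,0)}\le o(b)+\tilde O(1)\,\|\Delta_z-\Phi\|.$$
Since $b/\delta\asymp d^{1/3}$, Theorem 3.1(iii) rules out $\|\Delta_z-\Phi\|\ge\varepsilon\delta$. ∎

**Theorem 4.2.** *The estimator satisfies*
$$\mathbb E\|\hat\theta-\hat\theta_{-1}\|^2=\delta^2\big(\mathbb E|T|^{4/3}+o(1)\big),\qquad\mathbb E\|\hat\theta_{-1}-\hat\theta_{-2}\|^2=\delta^2\big(\mathbb E(T^2+T'^2)^{2/3}+o(1)\big).$$

**Proof.** For the first claim, take $m=n-1$ and combine Lemma 4.1 with Theorem 3.1(i) for the parameters $0$ and $(T,0)$. For the second, take $m=n-2$ and use the parameters $(T,0)$ and $(0,T')$. ∎

The covariance of two held-out losses depends only on the linear part of the response, $H_t=\mathbb E[\Phi(t\xi)\xi^\top\mid S]$. The power law determines it.

**Lemma 4.3.** *Uniformly over nonzero $t,t'\in\mathcal I$,*
$$\mathbb E\,\mathrm{tr}(H_tH_{t'})=\delta^2\Big(\frac23\cdot\frac{tt'}{(t^2+t'^2)^{1/3}}+o(1)\Big).$$

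**Proof.** Gaussian integration by parts gives $H_t=t^{-1}\mathbb E[V(t\xi)(\xi\xi^\top-I)\mid S]$, so $H_t$ is symmetric. For $|q|\le1$, put $\xi^q=q\xi+\sqrt{1-q^2}\,\xi'$. Expanding in Hermite polynomials,
$$k(q):=\delta^{-2}\,\mathbb E\big[\Phi(t\xi)^\top\Phi(t'\xi^q)\big]=\sum_{j\ge0}k_jq^j,\qquad k_1=\delta^{-2}\,\mathbb E\,\mathrm{tr}(H_tH_{t'}).$$
Cauchy–Schwarz and Theorem 3.1(i) give $\sum_j|k_j|=O(1)$.

Apply Theorem 3.1(i) to the three pairs among $0$, $(t,0)$ and $(qt',\sqrt{1-q^2}\,t')$. By polarization,
$$k(q)=\tfrac12\Big(|t|^{4/3}+|t'|^{4/3}-(t^2+t'^2-2qtt')^{2/3}\Big)+o(1).$$
For $|q|\le1/2$, the power series and this explicit function each differ from their linear Taylor polynomial by $O(q^2)$, uniformly in $t,t'$. Compare the values at $0$ and at a fixed $q>0$:
$$k_1=\tfrac23\,tt'(t^2+t'^2)^{-1/3}+O(q)+o(1)/q.$$
Let $n\to\infty$ and then $q\to0$. ∎

### 4.2 Mean squared error

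**Theorem 4.4.** *Formula (1.1) holds. It also holds with $R(\hat\theta)$ replaced by $\mathbb ER(\hat\theta)$ or by $\frac1n\sum_iR(\hat\theta_{-i})$.*

**Proof.** We have $R(\theta)=\mathbb E_\zeta\,\ell(\sigma\zeta)$. By Lemma 2.3(c), for each of the sample sizes $n-2$, $n-1$ and $n$, the risk of the estimator is $\mathbb E\ell(s\zeta)+o(\delta)$ in $L^2$. The three targets therefore agree up to $o(\delta)$, and it suffices to treat the last one.

Let $\bar\ell(z;\vartheta)=\ell(y-x^\top\vartheta)-R(\vartheta)$ and $D_i=\bar\ell(z_i;\hat\theta_{-i})$. The mean squared error equals
$$\frac1n\mathbb ED_1^2+\Big(1-\frac1n\Big)\mathbb ED_1D_2,$$
and $\mathbb ED_1^2=\mathrm{Var}\,\ell(s\zeta)+o(1)$.

For the second term, write $z=z_1$ and $z'=z_2$, and let $S$ consist of the other examples. The function $\bar\ell(\cdot;\vartheta)$ has mean zero for each $\vartheta$. Consequently
$$\mathbb ED_1D_2=\mathbb E\Big[\big(\bar\ell(z;\theta+\Delta_{z'})-\bar\ell(z;\theta)\big)\big(\bar\ell(z';\theta+\Delta_z)-\bar\ell(z';\theta)\big)\Big], \tag{4.2}$$
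because each of the three additional products vanishes on integrating over $z$ or over $z'$.

We linearize the first factor in $L^2$. The change in risk is $o(\delta)$, as noted above. The change in loss is
$$-(x^\top\Delta_{z'})\int_0^1\ell'\big(\sigma\zeta-u\,x^\top\Delta_{z'}\big)\,du .$$
Given $S$ and $z'$, the variable $x^\top\Delta_{z'}$ is centered Gaussian with standard deviation $\|\Delta_{z'}\|$. So its $L^4$ norm is $O(\delta)$. The integral differs from $\ell'(s\zeta)$ by a quantity that tends to zero in probability and has bounded moments of every order. That difference therefore tends to zero in $L^4$.

Next, write
$$x^\top\Delta_{z'}-\xi^\top\Phi(T'\xi')=(x-\xi)^\top\Delta_{z'}+\xi^\top\big(\Delta_{z'}-\Phi(T'\xi')\big).$$
By (4.1), the first term is $\tilde O(1)\,\theta^\top\Delta_{z'}$, which is $o(\delta)$ by the calculation in (3.7). Given $S$ and $z'$, the second term is centered Gaussian, with standard deviation $o(\delta)$ by Lemma 4.1.

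So the first factor in (4.2) equals $-\ell'(s\zeta)\,\xi^\top\Phi(T'\xi')+o(\delta)$ in $L^2$. The second factor has the symmetric form. The variables $S,\xi,\xi',\zeta,\zeta'$ are independent. Integrating over $\xi$ and $\xi'$ and applying Lemma 4.3 gives
$$\mathbb ED_1D_2=\mathbb E\big[\ell'(s\zeta)\,\ell'(s\zeta')\,\mathrm{tr}(H_TH_{T'})\big]+o(\delta^2)=\Lambda\delta^2+o(\delta^2).\qquad∎$$

## 5 Conclusions

For two-slope regression on Gaussian data, one example moves the estimator by an amount of order $d^{2/3}/n$. The same quantity enters the error of leave-one-out cross-validation, and it dominates once $d\gg n^{3/4}$.

Two questions remain. First, we have determined the mean squared error but not the limiting distribution, which would be needed for asymptotically exact confidence intervals. Second, Theorem 2.2 relies on the rotation invariance of the Gaussian law. We do not know whether the power law holds for other designs, or for other piecewise linear learners such as the unregularized support vector machine.
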